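\documentclass[a4paper,leqno]{llncs}
\usepackage[british]{babel}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\sg}[2]{{#1}\,{:}\,{#2}}
\newcommand{\zero}{\mathsf{0}}
\newcommand{\KmNot}{\ensuremath{\mathrm{K}_m(\neg)}}
\newcommand{\code}[1]{\ulcorner{#1}\urcorner}
\newcommand{\Rf}{\mathop{\mathsf{ref}}}
\newenvironment{proofof}[1]%
  {\par\medskip\noindent\textbf{Proof of #1.}\ }{\qed\par\medskip}

\begin{document}

\title{The Completeness Problem for\\ Refined Tableau Calculi}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Rule refinement lowers the branching of a tableau calculus but can
destroy its completeness. We show that, for every finite-valued logic,
completeness is decidable for finite calculi in which each rule has a
premise containing all other formulae of the rule. These include the
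calculi generated from truth tables and all their refinements. For such
logics completeness is also decidable for arbitrary finite calculi with
the subformula property, provided there are no constants, or the signs
are single truth values and may all occur in the input. Without these
provisos it is undecidable. It is also undecidable whether a calculus
with the subformula property proves all classical tautologies, and
whether refining the box rule preserves completeness of a given finite
analytic extension of the calculus generated for the modal logic \KmNot.
\end{abstract}

\section{Introduction}

Tableau calculi owe much of their appeal to the ease with which their
rules can be read off a semantics. Rules found in this way tend to branch
more than necessary, so the designer of a calculus normally goes on to
modify them. Soundness usually survives for simple reasons, but
completeness has to be proved anew each time.

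The tableau synthesis framework of Schmidt and Tishkovsky~\cite{ST11}
automates the extraction of rules. Its main optimisation, \emph{rule
refinement}, deletes one branch of a rule and adds the complement of a
formula from that branch to the premises. Tishkovsky and
Schmidt~\cite{TS13,TS17} work with two conditions under which this
retains completeness. The general condition quantifies over all open
branches and is verified by hand. The atomic condition is syntactic. Both
are only sufficient, which leaves the question whether an algorithm can
tell \emph{exactly} which refinements are complete. There is reason to
doubt it, since completeness of Hilbert calculi is undecidable even for
classical propositional logic~\cite{LP49}.

In this paper we give such an algorithm for the calculi generated for
finite-valued logics. We consider finite sets of schematic rules on
signed formulae. A rule is \emph{analytic} if its conclusions are
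subformulae of its premises, and \emph{principal} if all its formulae are
subformulae of one premise. As in~\cite{TS13}, a calculus is complete if
it refutes every unsatisfiable input set. Given a finite-valued logic and
an analytic calculus, we prove that completeness is decidable in each of
the following cases.
\begin{enumerate}
\item[(a)] Every rule is principal.
\item[(b)] The logic has no constants.
\item[(c)] Every sign denotes a single truth value and is allowed in the
input.
\end{enumerate}
No bound is imposed on the depth of rules, on the number of premises or
on repetitions of variables. Case~(a) contains all calculi generated from
truth tables and is closed under rule refinement. Hence all complete
refinements of such a calculus can be computed, including those that
neither of the known conditions can justify. Case~(c) covers every
analytic calculus for refuting sets of $\T$- and $\F$-signed formulae of
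classical propositional logic.

We also prove three limits to these results. When (a), (b) and~(c) all
fail, completeness is undecidable, already for classical logic. If one
asks only that all classical tautologies be provable, the problem is
undecidable even without constants. Finally, \cite{TS13} makes the box
rule of the modal logic \KmNot\ refinable by first adding a redundant
rule. We show that no algorithm decides whether a given finite set of
sound analytic rules achieves this.

Section~\ref{sec:logics} defines the logics and calculi, and
Section~\ref{sec:ref} recalls rule refinement and gives two examples. Our
main tool, sketches of counterexamples, is introduced in
Section~\ref{sec:sketch}. It is applied to case~(a) in
Section~\ref{sec:principal} and to cases (b) and~(c) in
Section~\ref{sec:analytic}. Section~\ref{sec:undec} presents the
undecidable cases, and Section~\ref{sec:concl} discusses related work.
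The proofs are collected in the Appendix.

\section{Finite-valued logics and their tableau calculi}
\label{sec:logics}

Formulae are built from countably many variables by finitely many
connectives. A \emph{constant} is a connective of arity~$0$. A formula is
\emph{closed} if it contains no variable, and \emph{linear} if no
variable occurs in it twice. The root of a formula has depth~$0$, and the
\emph{height} of a formula is the greatest depth of a position in it.

A \emph{finite-valued logic} is given by a finite non-empty set $A$ of
truth values, a truth function on $A$ for each connective, and a finite
set of \emph{signs}. Each sign $s$ denotes a set $[s]\subseteq A$, as
in~\cite{Hae93}. An assignment of values to the variables
\emph{satisfies} the signed formula $\sg{s}{\phi}$ if it gives $\phi$ a
value in $[s]$. Some signs, possibly all, are declared to be \emph{input
signs}, and an \emph{input} is a set of formulae with input signs. For
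classical logic we use the signs $\T$ and $\F$ and omit the colon. The
convention of~\cite{TS13} amounts to making $\T$ the only input sign.

A \emph{rule} has the form $X_0/X_1\mid\cdots\mid X_n$. The set $X_0$ of
\emph{premises} and the \emph{denominators} $X_1,\ldots,X_n$ are finite
non-empty sets of signed formulae. For $n=0$ we have a \emph{closure
rule} and write $X_0/\bot$. The rule is \emph{analytic} if every formula
in it is a subformula of some premise. It is \emph{principal} if every
formula in it is a subformula of one and the same premise, whose formula
is called the \emph{principal formula}. A \emph{calculus} is a finite set
of rules, and is analytic or principal if all its rules are. For example,
the standard calculus for $\neg$ and $\vee$ is principal:
\[
\frac{\T\neg p}{\F p}\qquad
\frac{\F\neg p}{\T p}\qquad
\frac{\T(p\vee q)}{\T p\mid\T q}\qquad
\frac{\F(p\vee q)}{\F p,\ \F q}\qquad
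\frac{\T p,\ \F p}{\bot}.
\]

Tableaux are built in the usual way from substitution instances of the
rules. A calculus is \emph{complete} if the fully expanded tableau for
every unsatisfiable input is closed, and \emph{sound} if no satisfiable
input has a closed tableau.

A set $H$ of signed formulae is a \emph{Hintikka set} of a calculus if,
for every rule and substitution $\theta$ with $X_0\theta\subseteq H$,
there is $i\geq1$ with $X_i\theta\subseteq H$. A \emph{counterexample} is
a finite Hintikka set whose members with input signs are jointly
unsatisfiable.

\begin{lemma}\label{lem:hintikka}
Let $\Phi$ be a set of formulae closed under subformulae. An analytic
calculus is incomplete for inputs with formulae in $\Phi$ iff it has a
counterexample with formulae in $\Phi$.
\end{lemma}

Incompleteness is therefore semi-decidable. The difficulty is to know
when the search for a counterexample may stop.

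\section{Rule refinement}\label{sec:ref}

Suppose the signs are closed under complement, and let $\rho$ be the rule
$X_0/X_1\mid\cdots\mid X_n$ of a calculus~$T$. The \emph{refinement}
$\Rf(\rho,T)$ of~\cite{ST11,TS13} replaces $\rho$ by the rules
\[
X_0\cup\{\sg{\overline{s}}{\phi}\}\,/\,X_2\mid\cdots\mid X_n
\qquad(\sg{s}{\phi}\in X_1),
\]
where $\overline s$ is the complement of~$s$. Any denominator may play
the role of $X_1$.

A calculus generated from truth tables consists of rules that decompose
$\sg{s}{f(p_1,\ldots,p_k)}$ into signed variables $p_i$, and rules that
compare the signs of a single formula. All of these are principal. So is
any rule generated from an additional statement that relates a formula to
its own subformulae. A refinement of a principal rule is again principal.

The conditions of~\cite{TS13} ensure \emph{constructive} completeness:
each open branch is satisfied by the assignment that makes a variable $p$
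true just when $\T p$ is on the branch. This is more than completeness
requires.

\begin{example}\label{ex:or}
Refine the branching rule of the standard calculus to
$\T(p\vee q),\F p/\T q$. The result is incomplete, since no rule applies
to $\{\T(\neg p\vee\neg p),\T p\}$. Now add
\[
\frac{\T(\neg p\vee q)}{\T\neg p\mid\T q}\qquad\text{and}\qquad
\frac{\T((p\vee r)\vee q)}{\T(p\vee r)\mid\T q}.
\]
By induction on formulae, every Hintikka set $H$ is satisfied by making
$p$ true unless $\F p\in H$. The calculus is thus complete. The Hintikka
set $\{\T(p\vee q)\}$ shows that it is not constructively complete.
\end{example}

Nor is it enough to test inputs with a number of variables that depends
only on the logic.

\begin{example}
Let exclusive disjunction $\oplus$ be the only connective. Take the usual
rules, but keep the branching rule for $\T(\phi\oplus\psi)$ only where
$\phi$ or $\psi$ is compound. Add the four rules that infer the sign of
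one argument of $\T(p\oplus q)$ from the sign of the other. Add also the
closure rules $\T(p_1\oplus p_2),\ldots,\T(p_l\oplus p_1)/\bot$ for all
odd $l<2n$, with the arguments of each $\oplus$ in either order. In a
Hintikka set with at most $2n$ variables, the formulae $\T(p\oplus q)$
define a bipartite graph on the unsigned variables, and the set is
satisfiable. However, a cycle of length $2n+1$ is not refuted.
\end{example}

\section{Sketches of counterexamples}\label{sec:sketch}

In a counterexample all occurrences of a formula have the same signs.
This global constraint obstructs the usual pumping arguments, because
shortening two formulae may make them equal. We first weaken the
constraint, and then show that the weaker objects can be shortened.

Fix a finite set of \emph{labels}, each label $\ell$ having a set
$[\ell]\subseteq A$. A \emph{labelled formula} is a formula with a label
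at each position. Its \emph{subtrees} are the labelled formulae at its
positions. An assignment \emph{falsifies} a labelled formula with root
label $\ell$ if it gives the formula a value outside $[\ell]$. A formula
is \emph{simple} if it contains at most one variable occurrence.

\begin{definition}
A \emph{sketch} over a finite set $V$ of variables is a family
$(t_\alpha)$ of labelled formulae with variables in $V$, indexed by the
assignments $\alpha\colon V\to A$, such that
\begin{enumerate}
\item[\upshape(S1)] each $\alpha$ falsifies $t_\alpha$, and
\item[\upshape(S2)] all occurrences of the same simple formula in the
family have the same label.
\end{enumerate}
\end{definition}

A \emph{linear variant} of a labelled formula is obtained by replacing
its variable occurrences with pairwise distinct variables. The
\emph{graph} of a family of formulae has their non-closed subformulae as
vertices. It has one undirected edge between $f(\phi_1,\ldots,\phi_k)$
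and $\phi_i$ for each $i$ such that $\phi_i$ is not closed. Two parallel
edges count as a cycle.

\begin{lemma}\label{lem:inflate}
For every sketch and every number $g$ there is a finite family of linear
variants of its members such that
\begin{enumerate}
\item all occurrences of the same formula in the family have the same
label,
\item every assignment falsifies some member of the family, and
\item the graph of the family has no cycle of length at most~$g$.
\end{enumerate}
\end{lemma}

Closure under rules is expressed by local conditions on sketches. Fix
$d\geq1$. The \emph{top} of a labelled formula records the following for
each position of depth at most~$d$: the label, the connective (or just
the fact that there is a variable), and whether the subformula there has
no, one or several variable occurrences. A \emph{coincidence} is a pair
of distinct positions of depth at most $d$ that carry the same closed
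formula. A \emph{local test} is a set of pairs $(\tau,C)$, where $\tau$
is a top and $C$ is a set of pairs of its positions, which contains
$(\tau,C')$ whenever it contains $(\tau,C)$ and $C'\subseteq C$. There
are finitely many tops, so a local test is a finite object. A sketch
\emph{passes} the test if, for every subtree of every member, the top and
the set of coincidences form a pair in the test.

\begin{theorem}\label{thm:sketch}
Given a finite-valued logic, a set of labels and a local test, it is
decidable whether some sketch passes the test.
\end{theorem}

The proof bounds first the number of variables and then the height. Each
step rests on a fact about equalities between entries of tuples. For a
set $Z$, call a $k$-tuple $u'$ a \emph{$Z$-substitute} for a $k$-tuple
$u$ if $u'_a=u'_b$ implies $u_a=u_b$, and $u'_a\in Z$ implies $u_a=u'_a$,
for all $a,b\leq k$.

\begin{lemma}\label{lem:repr}
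Every family of $k$-tuples has a subfamily, of size bounded by a
computable function of $k$ and $q$, that contains a $Z$-substitute for
every member of the family and every set $Z$ with $|Z|\leq q$.
\end{lemma}

We call such a subfamily \emph{$q$-representative}. Next, let tuples
carry colours from a finite set. For sets of coloured $k$-tuples we write
$\mathcal X\preceq\mathcal Y$ if there is a colour-preserving map
$\iota\colon\mathcal X\to\mathcal Y$ that \emph{reflects equalities}.
This means that $\iota(u)_a=\iota(v)_b$ implies $u_a=v_b$, for all
$u,v\in\mathcal X$ and $a,b\leq k$.

\begin{lemma}\label{lem:wqo}
From $k$, the number of colours and numbers $n$ and $\kappa$, one can
compute $h$ such that every sequence $\mathcal X_0,\ldots,\mathcal X_h$
of sets of coloured $k$-tuples with $|\mathcal X_i|\leq n\kappa^i$ has
$\mathcal X_i\preceq\mathcal X_j$ for some $i<j$.
\end{lemma}

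\section{Calculi with principal formulae}\label{sec:principal}

A principal rule inspects only one formula. On a linear formula, a
repeated variable of the rule can match only closed subformulae. Closure
under principal rules can therefore be expressed by a local test, which
gives our main result.

\begin{theorem}\label{thm:principal}
Given a finite-valued logic and a principal calculus, it is decidable
whether the calculus is complete for the logic.
\end{theorem}

The logic may have constants and arbitrary sets as signs, and any signs
may be chosen as input signs.

A refinement step replaces a rule by finitely many rules with fewer
denominators. Only finitely many calculi are thus reachable from a given
one, and Theorem~\ref{thm:principal} and Lemma~\ref{lem:hintikka} have
the following consequence.

\begin{corollary}\label{cor:refine}
Given a principal calculus for a finite-valued logic whose signs are
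closed under complement, one can compute all complete calculi obtainable
from it by repeated rule refinement. For each of the incomplete ones, one
can compute a finite unsatisfiable input that it fails to refute.
\end{corollary}

In particular, among the complete refinements of a generated calculus,
one with the least branching can be found automatically.

\section{Arbitrary analytic calculi}\label{sec:analytic}

Rules such as $\T(p\vee q),\T(\neg p\vee r)/\T q\mid\T r$ are analytic
but not principal. Their premises may be linked through shared
subformulae in an arbitrary pattern. By the third property in
Lemma~\ref{lem:inflate}, we can arrange that only tree-shaped patterns
match, apart from links through closed formulae. Tree-shaped patterns can
be tracked with finitely many labels.

Let $K$ be a finite set of closed formulae that is closed under
subformulae. A \emph{$K$-formula} is a formula all of whose closed
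subformulae belong to~$K$.

\begin{theorem}\label{thm:K}
Given a finite-valued logic, an analytic calculus and $K$, it is
decidable whether the calculus is complete for inputs consisting of
$K$-formulae. In particular, completeness of analytic calculi is
decidable for finite-valued logics without constants.
\end{theorem}

If a sign determines the value of a formula, then a signed subformula can
be abbreviated by a new variable with the same sign. After this, no rule
can reach deep into a closed subformula, and the restriction to
$K$-formulae can be removed.

\begin{theorem}\label{thm:single}
Completeness of analytic calculi is decidable for finite-valued logics,
with or without constants, in which every sign is an input sign and
denotes a single truth value.
\end{theorem}

\section{Undecidable cases}\label{sec:undec}

Let $\zero$ be the constant for falsity. All our reductions use one lemma
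about formulae built with $\vee$ and $\zero$. Let $\mathcal R$ be a set
of such formulae and $\mathcal P$ a set of sets of them. Call a closed
formula $t$ over $\vee$ and $\zero$ \emph{good} if it is not an instance
of a member of $\mathcal R$, and there are no $P\in\mathcal P$ and
$\theta$ such that $P\theta$ consists of subformulae of~$t$.

\begin{lemma}\label{lem:machine}
From a two-counter machine $M$ one can compute finite $\mathcal R$ and
$\mathcal P$, with all members of $\mathcal P$ finite, such that a good
formula exists iff $M$ halts when started with empty counters. Moreover,
$\zero\in\mathcal R$, and every formula in a member of $\mathcal P$ has
the form $(\phi\vee\psi)\vee\chi$.
\end{lemma}

Matching can detect that two subformulae are equal, but not that they
differ. Forbidding matches therefore seems unable to force a counter to
keep its value. We overcome this with numerals that contain, as
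subformulae, certificates that they differ from all smaller numerals.

\begin{theorem}\label{thm:classical}
The following are undecidable for sound analytic calculi for classical
logic with the signs $\T$ and $\F$.
\begin{enumerate}
\item For the connectives $\neg$, $\vee$ and $\zero$: whether the
calculus is complete when $\T$ is the only input sign.
\item For the connectives $\neg$ and $\vee$: whether $\{\F\phi\}$ has a
closed tableau for every tautology~$\phi$.
\end{enumerate}
\end{theorem}

The first problem becomes decidable if we require the rules to be
principal, or drop $\zero$, or admit $\F$ as an input sign. The second
becomes decidable if we ask about all unsatisfiable sets.

We turn to the logic \KmNot\ of~\cite{TS13}. Its relations are built from
constants $a_1,\ldots,a_m$ by complementation $\neg$, and its formulae
from variables by $\neg$, $\vee$ and the box operators $[\alpha]$. We
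write $\T_x\phi$ and $\F_x\phi$ for the tableau formulae stating that
$\phi$ is true or false at~$x$, and $R(\alpha,x,y)$ for the one stating
that $y$ is an $\alpha$-successor of~$x$. Inputs are sets of formulae
$\T_o\phi$ for a fixed domain constant~$o$.

The generated calculus $T_{\KmNot}$ has the standard rules at each~$x$.
It also has a closure rule for $R$, two rules that remove a complement
from $R(\neg r,x,y)$ and from its negation, and the rules
\[
\frac{\F_x[r]p}{R(r,x,f(r,p,x)),\ \F_{f(r,p,x)}p}
\qquad\qquad
(\mathsf{box})\ \frac{\T_x[r]p}{\neg R(r,x,y)\mid\T_yp}.
\]
Here $f$ is a Skolem function and $y$ ranges over the domain terms of the
branch. The calculus is sound and complete~\cite[Theorem~1]{TS13}.
Refining $(\mathsf{box})$ to $\T_x[r]p,\,R(r,x,y)/\T_yp$ makes it
incomplete, and one additional analytic rule repairs
this~\cite[Section~5]{TS13}.

\begin{theorem}\label{thm:modal}
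Fix $m\geq1$. Given a sound and complete calculus $T$ that extends
$T_{\KmNot}$ by finitely many analytic rules, it is undecidable whether
$\Rf((\mathsf{box}),T)$ is complete for \KmNot.
\end{theorem}

\section{Concluding remarks}\label{sec:concl}

For calculi generated from finite truth tables, the refinement step of
tableau synthesis can be automated without losing any complete
refinement. For analytic extensions of the calculus for \KmNot, every
decidable sufficient condition must miss some complete refinements.

The construction of complete calculi for finite-valued logics is well
understood, see for instance~\cite{Hae93,CMV15}. Our problem is the
converse one of testing a given calculus. Apart
from~\cite{ST11,TS13,TS17}, the closest work concerns canonical sequent
calculi, for which there are decidable criteria for
cut-admissibility~\cite{AL05,BLZ13}. Read as tableau rules, their logical
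rules have one premise with one connective, so they do not include the
side premises that refinement creates. For the wider class of pure
sequent calculi, Lahav and Zohar give a sufficient criterion for
analyticity~\cite{LZ19} and conditions under which it implies
cut-admissibility~\cite{LZ18}. The second part of
Theorem~\ref{thm:classical} is an analogue of the theorem of Linial and
Post~\cite{LP49} for calculi in which proof search always terminates.

Several ideas in our proofs come from other areas. The use of high girth
to eliminate cyclic forbidden patterns is due to Feder and
Vardi~\cite{FV98}, and finite templates for forbidden trees are familiar
from homomorphism dualities~\cite{NT00}. Lemma~\ref{lem:repr} is a
version of the representative families of Monien~\cite{Mon85}.
Shortening a term simultaneously along a height level, with a
well-quasi-ordering to bound the search, follows Bargu\~n\'o et
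al.~\cite{BCGJV13}. Their local constraints compare sibling positions,
and Lemma~\ref{lem:wqo} lets us forbid equalities between arbitrary
nearby positions. Such disequality constraints arise in the decidable
ground reducibility problem~\cite{Pla85,CJ03}, where single patterns are
forbidden. Lemma~\ref{lem:machine} shows that forbidding sets of patterns
with shared variables is undecidable. Runs of counter machines are also
written as terms in~\cite{CFM24}, where they are checked by
non-deterministic truth tables.

Two questions remain open. We give no complexity bound, and the search
behind Theorem~\ref{thm:sketch} is far from practical. Also, the rules
used for Theorem~\ref{thm:modal} are not principal, so we do not know
whether Theorem~\ref{thm:principal} has a counterpart for \KmNot.

\newpage
\appendix

\section*{Proofs of the lemmas and theorems}

\begin{proofof}{Lemma~\ref{lem:hintikka}}
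If an input $N$ is contained in a Hintikka set $H$, then every tableau
for $N$ has a branch inside $H$, and this branch is open. A
counterexample therefore shows incompleteness.

Conversely, an open branch of a fully expanded tableau for $N$ is a
Hintikka set $H\supseteq N$. If $N$ is unsatisfiable then, by
compactness, so is a finite $N_0\subseteq N$. Keep the members of $H$
whose formula is a subformula of a member of $N_0$. By analyticity they
form a finite Hintikka set, which contains $N_0$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:inflate}}
We use the theorem of Erd\H{o}s and Hajnal~\cite{EH66}: for all $r\geq2$,
$c$ and $g$ there is a finite $r$-uniform hypergraph $(W,E)$ whose
vertex--edge incidence graph has no cycle of length at most $g$, and in
which every colouring of $W$ with $c$ colours leaves some edge
monochromatic.

Let $(t_\alpha)$ be a sketch over $V$. Take $c=|A|^{|V|}$, and let $r$ be
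at least the total number of variable occurrences in the sketch. We may
assume $g\geq4$, so two edges share at most one vertex. For each $e\in E$
choose an injection from the set of all these occurrences into~$e$. Let
$t_\alpha^e$ result from $t_\alpha$ by replacing an occurrence of $p$
that is sent to $w$ by a new variable $(p,w)$. We show that the family of
all $t_\alpha^e$ is as required.

(1) For simple formulae this follows from (S2) by forgetting the second
components of variables. A non-simple subformula mentions two different
vertices, and so determines~$e$. It then determines the variable
occurrences from which it arose, and hence $\alpha$ and its position in
$t_\alpha$. Thus it occurs only once in the family.

(2) Given an assignment $\gamma$, colour $w$ by the assignment
$p\mapsto\gamma(p,w)$. If $e$ is monochromatic with colour $\alpha$, then
$\gamma$ falsifies $t_\alpha^e$.

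(3) Map a simple formula with the variable $(p,w)$ to $w$, and a
non-simple formula to its edge~$e$. The formulae mapped to $w$ induce a
forest, since each of them is a variable or has exactly one non-closed
argument. Those mapped to $e$ induce a forest too, since each occurs only
once. Every other edge of the graph joins a non-simple formula to a
simple argument. It is determined by $e$ and the variable occurrence in
that argument, so these edges are mapped injectively to edges of the
incidence graph. A cycle in our graph is therefore mapped to a non-empty
closed walk without repeated edges, which is no longer than the cycle.
Such a walk contains a cycle, and hence has length greater than~$g$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:repr}}
Split the family according to which entries of a tuple are equal to each
other, and treat each part $F$ separately. Put
$R_j(\emptyset)=\emptyset$. For $F\neq\emptyset$ choose $v\in F$ and put
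\[
R_0(F)=\{v\},\qquad
R_{j+1}(F)=\{v\}\cup\bigcup_{a\leq k}R_j(\{u\in F\mid u_a\neq v_a\}).
\]
Call a pair $(a,z)$ with $z\in Z$ \emph{present} in $F$ if $u_a=z$ for
some $u\in F$. We claim that if at most $j$ pairs are present, then
$R_j(F)$ contains a $Z$-substitute for each $u\in F$. Indeed, if $v$ is
not one, then $v_a\in Z$ and $u_a\neq v_a$ for some~$a$. Then $j>0$, and
$u$ lies in the $a$th subfamily, in which $(a,v_a)$ is no longer present.
The claim follows by induction. Hence $R_{kq}(F)$ suffices, and it has at
most $(k+1)^{kq}$ members.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:wqo}}
We first show that every infinite sequence
$\mathcal X_0,\mathcal X_1,\ldots$ of finite sets has
$\mathcal X_i\preceq\mathcal X_j$ for some $i<j$. We may take the entries
to be natural numbers. Let $\mathcal Y$ be an ultraproduct of the
$\mathcal X_i$ over a non-principal ultrafilter. It is a set of coloured
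$k$-tuples over an infinite set~$U$.

A \emph{flat} is the set of all tuples of one colour that satisfy a given
solvable system of equations $x_a=x_b$ and $x_a=c$, with \emph{parameters}
$c\in U$. A flat $F$ is \emph{generic} if, for every finite
$Z\subseteq U$, some tuple in $F\cap\mathcal Y$ satisfies only those
equations $x_a=x_b$ and $x_a=z$ with $z\in Z$ that follow from the system
of~$F$. If $F$ is not generic, then $F\cap\mathcal Y$ is covered by
finitely many flats with fewer free coordinates. By induction on the
number of free coordinates, $\mathcal Y$ is covered by finitely many
generic flats. Let $c_1,\ldots,c_l$ be their distinct parameters. By
\L o\'s's theorem, some $\mathcal X_i$ is covered by the flats given by
the same colours and systems, with distinct parameters
$c'_1,\ldots,c'_l$ in their place.

Go through the tuples $u\in\mathcal X_i$ in turn. Select a flat that
covers $u$, and choose $\iota(u)\in\mathcal Y$ in the corresponding
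generic flat as in the definition. For $Z$ take the parameters together
with all entries of the images chosen earlier. An equality between two
entries of $\iota(u)$ follows from the selected system, so it holds
in~$u$. Suppose $\iota(u)_a=\iota(v)_b$, where $u$ precedes~$v$. This
element was in $Z$ when $v$ was treated. It is therefore a parameter
$c_p$, and $x_b=c_p$ follows from the system selected for~$v$. Since
$c_p$ was in $Z$ when $u$ was treated, $x_a=c_p$ follows from the system
selected for~$u$. Hence $u_a=c'_p=v_b$. We have shown
$\mathcal X_i\preceq\mathcal Y$. For fixed $\mathcal X_i$ this is a
first-order property of $\mathcal Y$, so
$\mathcal X_i\preceq\mathcal X_j$ for some $j>i$.

The relation $\preceq$ is unaffected by renaming the entries of either
set injectively. We may thus assume that $\mathcal X_i$ has entries in
$\{1,\ldots,kn\kappa^i\}$. The finite sequences of such sets that have no
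$i<j$ with $\mathcal X_i\preceq\mathcal X_j$ form a finitely branching
tree without infinite branches. By K\"onig's lemma the tree is finite,
and $h$ is found by generating it.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:sketch}}
We show that if some sketch passes the test, then so does one with a
computably bounded number of variables and computably bounded height. Up
to renaming there are finitely many candidates, which can be checked one
by one. Let $b$ bound the number of positions in a top. For a labelled
formula $u$ let $c(u)$ be the tuple of the closed formulae at its
positions of depth at most $d$, listed by position.

\smallskip\noindent\emph{Bounding the number of variables.}
Let $(t_\alpha)$ be a sketch over $V$ that passes the test, and let
$q=db$. A simple subtree with the variable $p$ computes a function
$A\to A$. Call this function, together with the top, the \emph{kind} of
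the subtree. For each $p\in V$ and each kind, consider the simple
subtrees $u$ of the sketch with that variable and kind, and select
subtrees whose tuples $c(u)$ are $q$-representative. This gives a list
$u_{p,1},u_{p,2},\ldots$ of bounded length for each~$p$.

Let the \emph{class} of $p$ be the list of the kinds of the $u_{p,i}$,
and let $c(p)$ be the concatenation of the $c(u_{p,i})$. From each class
select variables whose tuples $c(p)$ are $q|A|$-representative. The set
$V'$ of selected variables has computably bounded size.

Let $\beta\colon V'\to A$ and $p\in V$. We claim that some value $a$ has
the following property.
\begin{quote}
For every $Z$ with $|Z|\leq q$ there is $p'\in V'$ in the class of $p$
such that $\beta(p')=a$ and $c(p')$ is a $Z$-substitute for $c(p)$.
\end{quote}
Otherwise choose a failing set $Z_a$ for each~$a$. Some $p'\in V'$ in the
class of $p$ provides a substitute with respect to $\bigcup_aZ_a$, and
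this contradicts the choice of $Z_{\beta(p')}$. Let $\alpha(p)$ be such a
value.

We turn $t_\alpha$ into a labelled formula $t'_\beta$ over $V'$ by
replacing its maximal simple non-closed subtrees one after another. Let
$u$ be the next one, and let $p$ be its variable. Let $Z$ consist of the
entries of $c(v)$ for the current subtrees $v$ rooted between $1$ and $d$
levels above~$u$. Then $|Z|\leq q$. Choose $u_{p,i}$ of the same kind as
$u$ such that $c(u_{p,i})$ is a $Z$-substitute for $c(u)$. Choose $p'$
for this $Z$ as in the claim, and replace $u$ by $u_{p',i}$.

The new subtree has the same kind as $u$, and $c(u_{p',i})$ is a
$Z$-substitute for $c(u)$. The subtrees above it therefore keep their
tops and gain no coincidences. Its own subtrees come from the original
sketch. Hence the test is still passed. The value of $u_{p',i}$ under
$\beta$ is the value of $u$ under $\alpha$, so $\beta$ falsifies
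$t'_\beta$. Every simple subtree of $t'_\beta$ is a subtree of the
original sketch, which gives (S2). Thus $(t'_\beta)$ is a sketch over
$V'$ that passes the test.

\smallskip\noindent\emph{Bounding the height.}
Now let $V$ have bounded size. Among the sketches over $V$ that pass the
test, take one for which the greatest height $H$ of a member is least.
For $i\leq H$ let $C_i$ be the set of its subtrees of height at most $i$
that are members of the sketch or immediate subtrees of a subtree of
height greater than~$i$. The set $C_{i-1}$ results from $C_i$ by
replacing the elements of height $i$ with their immediate subtrees.
Hence $|C_i|\leq|A|^{|V|}\kappa^{H-i}$, where $\kappa\geq1$ bounds the
arities.

Associate with $u\in C_i$ the tuple consisting of its unlabelled formula
followed by $c(u)$. Pad it to length $b+1$ by repeating the first entry.
Its colour records the top of $u$, the function $A^V\to A$ computed by
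$u$, and whether $u$ has height exactly~$i$. Suppose $H$ is at least the
bound of Lemma~\ref{lem:wqo} for the sequence $C_H,C_{H-1},\ldots$ Then
there are $i>j$ and a map $\iota\colon C_i\to C_j$ that preserves colours
and reflects equalities between entries of the tuples.

Extend $\iota$ to the subtrees of height greater than $i$ by keeping the
connective and the label at the root and applying $\iota$ to the
immediate subtrees. The following hold by induction on the height, for
$u$ and $v$ in the domain of~$\iota$.
\begin{enumerate}
\item[(i)] $\iota(u)$ has the same top and computes the same function
as~$u$.
\item[(ii)] If $u$ has height $l\geq i$, then $\iota(u)$ has height
$l-(i-j)$. Otherwise $\iota(u)$ has height less than~$j$.
\item[(iii)] If $\iota(u)$ and $\iota(v)$ have the same unlabelled
formula, then so do $u$ and~$v$.
\end{enumerate}
For (iii), note that by (ii) either both $u$ and $v$ are in $C_i$ or both
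are higher than~$i$. In the first case we use reflection for the first
entries, and in the second the induction hypothesis.

Consider the family $(\iota(t_\alpha))$. It satisfies (S1) by~(i). Each
of its subtrees is either an old subtree of height at most $j$, or is
higher than $j$ and has the form $\iota(u)$ with $u$ higher than~$i$.
Condition (S2) is inherited by subtrees of the first sort, and follows
from (i) and (iii) for those of the second sort.

It remains to check the test for a subtree $\iota(u)$ of the second sort.
Take a coincidence of $\iota(u)$. The subtrees at its two positions have
the same height. If this exceeds $j$, they are the images of the subtrees
of $u$ at these positions, and (iii) applies. Otherwise each position
lies, at relative depth at most $d$, within the image of an element of
$C_i$, and reflection applies. In both cases the pair is a coincidence
of~$u$. So the new family is a sketch that passes the test. By (ii) its
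height is less than $H$, a contradiction.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:principal}}
Let the labels be the sets of signs. Let $[\ell]$ be the intersection of
the $[s]$ for the input signs $s\in\ell$, which is $A$ if there are none.
Let $d\geq1$ bound the heights of the principal formulae.

Consider a rule with principal formula $\pi$. For each subformula $\psi$
of $\pi$ fix a position $\omega_\psi$ at which it occurs in~$\pi$. Say
that a labelled formula $u$ \emph{violates} the rule if
\begin{itemize}
\item wherever $\pi$ has a connective, $u$ has the same connective;
\item any two distinct positions of the same variable in $\pi$ form a
coincidence of~$u$;
\item for each premise $\sg{s}{\psi}$, the label of $u$ at $\omega_\psi$
contains $s$; and
\item each denominator has a member $\sg{s}{\psi}$ such that the label of
$u$ at $\omega_\psi$ does not contain~$s$.
\end{itemize}
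This depends only on the top and the coincidences of $u$, and persists
when coincidences are added. Violating no rule is therefore a local test.
By Theorem~\ref{thm:sketch} and Lemma~\ref{lem:hintikka}, it suffices to
show that a counterexample exists iff some sketch passes this test.

Let $H$ be a counterexample with set of variables~$V$. For each
$\alpha\colon V\to A$ choose a member $\sg{s}{\phi}$ of $H$, with $s$ an
input sign, that $\alpha$ does not satisfy. Let $t_\alpha$ be $\phi$ with
each subformula labelled by the set of its signs in~$H$. This is a
sketch. A subtree that violates a rule would be an instance $\pi\theta$
with $X_0\theta\subseteq H$ and $X_i\theta\not\subseteq H$ for all
$i\geq1$. So the sketch passes the test.

Conversely, let a sketch pass the test, and take a family as in
Lemma~\ref{lem:inflate}. Let $H$ consist of all $\sg{s}{\phi}$ such that
$\phi$ occurs in the family with a label containing~$s$. By property~(2),
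the members of $H$ with input signs are jointly unsatisfiable. Suppose
$X_0\theta\subseteq H$ and $X_i\theta\not\subseteq H$ for all $i\geq1$,
for a rule with principal formula~$\pi$. Then $\pi\theta$ occurs in the
family and is linear, so $\theta$ maps each repeated variable of $\pi$ to
a closed formula. By property~(1), this occurrence violates the rule. It
has the same top and coincidences as the subtree of the sketch from which
it arose, a contradiction. Hence $H$ is a counterexample.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:K}}
A \emph{template} is a set $D\supseteq K$ with a set of signs for each
element and a set of \emph{transitions} $d_0=f(d_1,\ldots,d_k)$. In a
transition, $d_0$ and at least one of $d_1,\ldots,d_k$ lie outside~$K$.
A set $H$ of signed $K$-formulae defines an infinite template $D_H$. Its
elements are all $K$-formulae, with their signs in~$H$. Its transitions
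are the true equations $\phi=f(\phi_1,\ldots,\phi_k)$ with $\phi$ not
closed.

A \emph{query} is a finite set of atoms $x=f(y_1,\ldots,y_k)$, $s(y)$ and
$\neg s(y)$. Here $x$ is a query variable, each $y$ and $y_i$ is a query
variable or a member of $K$, and some $y_i$ is a variable. The query
\emph{holds} in $D$ if some map from its variables to $D\setminus K$
turns the equations into transitions and makes the sign atoms true. Its
graph has, for each equation, one edge from $x$ to each $y_i$ that is a
variable. The query is a \emph{forest} if this graph has no cycles, loops
or parallel edges.

Take a rule, substitute members of $K$ for some of its variables so that
the premises are $K$-formulae, and choose one member of each denominator.
The resulting \emph{violation query} has a variable $x_\psi$ for each
non-closed subformula $\psi$ of the premises, and $x_\psi$ means $\psi$
itself if $\psi$ is closed. It contains the equations that describe how
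the non-closed subformulae are composed. It also contains $s(x_\psi)$ for
each premise $\sg{s}{\psi}$, and $\neg s(x_\psi)$ for each chosen
conclusion $\sg{s}{\psi}$. Then $H$ is a Hintikka set iff no violation
query holds in $D_H$.

Let $n\geq1$ bound the numbers of atoms and of variables in the violation
queries. Let $m$ be the number, up to renaming, of pairs $(Q,x)$ where
$Q$ is a forest with at most $n$ atoms and $x$ is one of its variables.
Call a template $D$ \emph{admissible} if $|D\setminus K|\leq2^m$ and no
forest obtained from a violation query by identifying variables (possibly
none) holds in~$D$. The admissible templates can be listed up to
isomorphism.

Use the elements of $D$ as labels, with $[d]$ the intersection of the
$[s]$ for the input signs $s$ of~$d$. A sketch \emph{conforms} to $D$ if
its closed subformulae belong to $K$ and are labelled by themselves, all
other labels lie outside $K$, and the labels at each non-closed compound
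position and its arguments form a transition. This is a local test of
depth~$1$: at a closed position with connective $f$ we require the label
to be $f$ applied to the labels of the arguments. It suffices to show
that a counterexample consisting of $K$-formulae exists iff some sketch
conforms to an admissible template.

\smallskip\noindent\emph{From a counterexample to a sketch.}
Let $H$ be such a counterexample. Call two non-closed $K$-formulae
equivalent if, for each of the $m$ pairs $(Q,x)$, both or neither can be
the value of $x$ in a map satisfying $Q$ in $D_H$. Equivalent formulae
have the same signs. Let $D$ consist of $K$ and the equivalence classes,
and let its transitions be the images of those of $D_H$.

Let $Q$ be a connected forest with at most $n$ atoms, each containing a
variable, and let $\mu$ satisfy $Q$ in~$D$. We claim that, for each
variable $x$ of $Q$ and each $\phi\in\mu(x)$, some map with
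$x\mapsto\phi$ satisfies $Q$ in $D_H$. We argue by induction on the
number of atoms. The case of a single sign atom is clear. If $x$ occurs
in two atoms, then $Q$ is the union of two smaller connected forests that
share only $x$, and we combine their maps.

Otherwise $x$ occurs in just one atom, which is an equation. Its image
under $\mu$ comes from a transition of $D_H$. This supplies a formula
$\psi_y\in\mu(y)$ for each of the pairwise distinct variables $y$ of the
equation. Deleting the equation leaves disjoint, possibly empty, trees
attached to these variables. By induction they are satisfied with
$y\mapsto\psi_y$. So $Q$ is satisfied with $x\mapsto\psi_x$, and hence
also with $x\mapsto\phi$, because $\phi$ is equivalent to $\psi_x$. This
proves the claim.

Applying the claim to each component, we see that every forest with at
most $n$ atoms that holds in $D$ holds in $D_H$. If a query holds after
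identifying variables, then it holds itself. Since $H$ is a Hintikka set,
$D$ is therefore admissible. Choose formulae $t_\alpha$ from $H$ as in
the previous proof, and label their subformulae by their images in~$D$.
This gives a sketch that conforms to~$D$.

\smallskip\noindent\emph{From a sketch to a counterexample.}
Let a sketch conform to an admissible $D$, and apply
Lemma~\ref{lem:inflate} with $g=n$. Let $H$ give each formula occurring
in the family the signs of its label. Its members with input signs are
jointly unsatisfiable. Suppose some map satisfies a violation query in
$D_H$. Its values are subformulae of members of $H$, so they occur in the
family. Identify the variables that have the same value. Equations with
the same left-hand side then become identical. The graph of the resulting
query thus embeds in the graph of the family and has at most $n$
vertices, so it is a forest. The labels satisfy this query in $D$,
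contrary to admissibility. Hence $H$ is a counterexample.

For logics without constants take $K=\emptyset$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:single}}
Let $T$ be the calculus, and let $d\geq1$ exceed the height of every
formula in its rules. Call a value \emph{rich} if it is the value of a
closed formula of height at least $|A|$. The rich values are computable,
by induction on the required height. A longest path in such a formula
repeats a value, so each rich value is taken by closed formulae of
arbitrarily large height.

For each rich $a$ add a new unary connective $c_a$ whose truth function
is constantly~$a$. Let $T'$ be $T$ together with the closure rules
$\sg{s}{\psi}/\bot$, for all signs $s$ and all linear $\psi$ of height at
most $d$ that contain a new connective. Up to renaming these are finitely
many. The Hintikka sets of $T'$ are the sets closed under $T$ in which
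new connectives occur only at depth at least~$d$. Let $K$ be the set of
closed formulae of height less than $d+|A|$. By Theorem~\ref{thm:K}, it
suffices to show that $T$ has a counterexample in the old language iff
$T'$ has one consisting of $K$-formulae.

\smallskip\noindent\emph{From $T'$ to $T$.}
Let $H'$ be a counterexample for $T'$ whose formulae have height at
most~$h$. Let $\chi_1,\ldots,\chi_l$ be its subformulae that begin with a
new connective. Choose closed formulae $\gamma_1,\ldots,\gamma_l$ of the
old language with the same values, whose heights satisfy $h_1>h$ and
$h_{i+1}>h_i+h$. Let $\phi^*$ result from $\phi$ by replacing each
outermost $\chi_i$ with $\gamma_i$.

This map is injective on the subformulae of $H'$. Indeed, if $\phi$ is
not one of the $\chi_i$, then the height of $\phi^*$ is at most $h$ or
lies in some interval $(h_j,h_j+h]$. So $\phi^*=\gamma_i$ only for
$\phi=\chi_i$, and injectivity follows by induction.

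Let $H$ be the image of $H'$. It is unsatisfiable, as values are
unchanged. Suppose $X_0\theta\subseteq H$ for a rule of~$T$. The members
of $H'$ are unchanged at depths less than $d$. By injectivity there is
thus $\theta'$ with $X_0\theta'\subseteq H'$ and
$\theta(p)=\theta'(p)^*$ for all variables $p$ of the rule. Then
$X_i\theta'\subseteq H'$ for some $i\geq1$, and $X_i\theta\subseteq H$.
So $H$ is a counterexample for~$T$.

\smallskip\noindent\emph{From $T$ to $T'$.}
Let $H$ be a counterexample for $T$, and call a formula \emph{signed} if
it has a sign in~$H$. We first make $H$ \emph{flat}, meaning that every
signed proper subformula of a signed formula is a variable. Take a new
variable $p_\chi$ for each signed formula $\chi$ other than a variable.
Let $\phi^\flat$ result from $\phi$ by replacing the outermost proper
occurrences of such $\chi$ with $p_\chi$, and put
\[
H^\flat=\{\sg{s}{\phi^\flat}\mid\sg{s}{\phi}\in H\}\cup
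\{\sg{s}{p_\chi}\mid\sg{s}{\chi}\in H,\ \chi\text{ not a variable}\}.
\]
Let $\sigma$ be the substitution $p_\chi\mapsto\chi$. If $\psi$ is a
proper subformula of some $\phi^\flat$ and is not a variable, then
$\psi\sigma$ is not signed. Consequently $H^\flat$ is flat, and for each
subformula $\psi$ of $H^\flat$ we have $\sg{s}{\psi}\in H^\flat$ iff
$\sg{s}{\psi\sigma}\in H$. By analyticity, $H^\flat$ is a Hintikka set.

An assignment satisfying $H^\flat$ would give $p_\chi$ and $\chi^\flat$
the same value, because they share a sign. By induction on $\chi$ this
would be the value of $\chi$, and the assignment would satisfy~$H$. So
$H^\flat$ is a counterexample, and we may assume that $H$ is flat.

For a signed $\phi$, consider the occurrences at depth at least $d$ of
closed formulae $\gamma$ of height at least $|A|$. Let $\phi'$ result by
replacing the outermost of these with $c_a(p_\gamma)$, where $a$ is the
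value of $\gamma$ and $p_\gamma$ is a new variable. Then $\phi'$ is a
$K$-formula with the same values as~$\phi$. The set
$H'=\{\sg{s}{\phi'}\mid\sg{s}{\phi}\in H\}$ is unsatisfiable, and the new
closure rules do not apply to it.

Let $\eta$ undo the replacements. Suppose $X_0\theta\subseteq H'$ for a
rule of~$T$. Then $\eta(X_0\theta)$ is an instance of $X_0$ in $H$, so
$\eta(X_i\theta)\subseteq H$ for some $i\geq1$. Let
$\sg{s}{\psi}\in X_i$. If $\psi$ is the formula of a premise, then
$\psi\theta=\eta(\psi\theta)'$. Otherwise $\psi$ is a proper subformula
of a premise. By flatness $\eta(\psi\theta)$ is then a variable, and
$\psi\theta$ is the same variable. In both cases
$\sg{s}{\psi\theta}\in H'$. So $H'$ is a counterexample for $T'$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:machine}}
Let $M$ have initial state $q_0$ and halting state $q_h$. Every state
other than $q_h$ has one instruction. It either increments a counter and
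goes to a state $q_1$, or tests a counter, going to $q_1$ if it is zero
and otherwise decrementing it and going to $q_2$.

\smallskip\noindent\emph{Runs as terms.}
We first use terms over $\zero$, a ternary symbol $e$, and a ternary
symbol for each state. Define the \emph{numerals} $N_j$, and terms
$E_{j,i}$ for $i\leq j$, by
\begin{align*}
N_0&=\zero, & E_{j,j}&=e(\zero,N_j,N_j),\\
N_{j+1}&=E_{j,0}, & E_{j,i}&=e(E_{j,i+1},N_j,N_i)\quad(i<j).
\end{align*}
The numerals are pairwise distinct, and $N_{j+1}$ contains $E_{j,i}$ for
every $i\leq j$. Put $C_0=q_0(\zero,\zero,\zero)$. If after $l+1$ steps
$M$ is in state $q$ with counters $a$ and $b$, put
$C_{l+1}=q(C_l,N_a,N_b)$. The terms $\zero$, $E_{j,i}$ and $C_l$ are
called \emph{genuine}. Subterms of genuine terms are genuine.

We now list the \emph{defects}. Each $*$ stands for a different new
variable, $\hat f$ abbreviates $f(*,*,*)$, and $x^+$ abbreviates
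$e(*,x,\zero)$. The symbols $f,g$ range over all ternary symbols, and
$q,q'$ over the states.
\begin{enumerate}
\item $f(*,\pi,*)$ and $f(*,*,\pi)$, where $\pi$ is $\hat q$ or
$e(*,*,\hat g)$.
\item $e(\hat q,*,*)$, \ $e(\zero,x,y)$, \ $e(e(*,x,*),y,*)$, \
$e(e(*,*,\zero),*,*)$ and $e(e(*,*,x^+),*,y)$.
\item $q'(\hat e,*,*)$, \ $q'(\hat q_h,*,*)$, \ $q'(\zero,\hat e,*)$, \
$q'(\zero,*,\hat e)$, and $q'(\zero,*,*)$ for $q'\neq q_0$.
\item If $q$ increments the first counter: $q'(q(*,*,x),*,y)$, \
$q'(\hat q,\zero,*)$, \ $q'(q(*,x,*),y^+,*)$, and $q'(\hat q,*,*)$ for
$q'\neq q_1$.
\item If $q$ tests the first counter: $q'(q(*,*,x),*,y)$, \
$q'(q(*,\zero,*),\hat e,*)$, \ $q'(q(*,x^+,*),y,*)$, \
$q'(q(*,\zero,*),*,*)$ for $q'\neq q_1$, and $q'(q(*,\hat e,*),*,*)$ for
$q'\neq q_2$.
\item The analogues of 4 and 5 for the second counter, with the last two
arguments of $q$ and of $q'$ exchanged.
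\end{enumerate}
A closed term \emph{has} a defect if it is an instance of it in which $x$
and $y$, if present, receive different terms. By inspection, no genuine
term has a defect.

Conversely, let $t=f(u,v,w)$ have genuine arguments, and suppose that it
has no defect in which $x$ and $y$, if present, receive numerals. We show
that $t$ is genuine. By~1, $v=N_j$ and $w=N_i$ for some $i$ and~$j$. If
$f=e$ then, by~2, either $u=\zero$ and $i=j$, or $u=E_{j,i+1}$. So
$t=E_{j,i}$. If $f$ is a state then, by~3, either $t=C_0$, or $u=C_l$
with a state other than $q_h$. In the latter case 4--6 give $t=C_{l+1}$.

\smallskip\noindent\emph{Eliminating the disequalities.}
A \emph{pattern} is a finite set of terms. It \emph{occurs} in $t$ if one
of its instances consists of subterms of~$t$. A defect $\pi$ without $x$
and $y$ yields the pattern $\{\pi\}$. Any other defect yields the pattern
\[
\{\,\pi[x:=w^+],\ e(*,w,y)\,\}
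\]
with a new variable $w$, and the same with $x$ and $y$ exchanged.

Suppose the displayed pattern occurs in a genuine term. Then $w^+$
matches some $N_{j+1}$, with $w=N_j$, and $e(*,w,y)$ matches some
$E_{j,i}$. So $y=N_i$ with $i\leq j$, and a genuine term has the defect
$\pi$, which is impossible. Hence no pattern occurs in a genuine term.

A closed term that is not genuine has a minimal non-genuine subterm. This
has a defect in which $x$ and $y$, if present, receive distinct numerals,
say $x=N_{j+1}$ and $y=N_i$ with $i\leq j$. Since $N_{j+1}$ contains
$E_{j,i}$, the corresponding pattern occurs. Thus a closed term is
genuine iff no pattern occurs in it, and $M$ halts iff there is such a
term with root $q_h$.

\smallskip\noindent\emph{Coding by disjunctions.}
Number the ternary symbols $f_1,f_2,\ldots$ and define the \emph{tags}
$\delta_1=\zero\vee\zero$ and $\delta_{i+1}=\zero\vee\delta_i$. Code
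$\zero$ and the variables by themselves, and put
\[
\code{f_i(u,v,w)}=\delta_i\vee(\code{u}\vee(\code{v}\vee\code{w})).
\]
No code is a tag, and the left disjunct of a tag is not a tag. For a
closed term $t$, the subformulae of $\code{t}$ with left disjunct
$\delta_i$ are therefore exactly the codes of the subterms of $t$ with
root $f_i$. It follows that a pattern occurs in $t$ iff its code occurs
in $\code{t}$.

Call $\zero$ and the formulae $\code{f_i(*,*,*)}$ \emph{shapes}. Shapes
are linear, so whether a formula is an instance of a shape depends only
on its positions up to a fixed depth. Cutting off the closed formulae
below this depth, we can compute a finite set $J$ of linear formulae
whose closed instances are just the closed formulae that are instances of
no shape.

Let $\mathcal R$ consist of $J$ and all shapes except that of $q_h$. Let
$\mathcal P$ consist of the coded patterns and of the singletons obtained
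by substituting a member of $J$, with new variables, for one variable of
a shape. The code of a genuine term with root $q_h$ is good. Conversely,
a good formula is an instance of the shape of $q_h$. By the singletons
and induction it is the code of a closed term, and no pattern occurs in
this term. So $M$ halts.
\end{proofof}

Halting of two-counter machines from empty counters is
undecidable~\cite{Min67}. In the remaining proofs we fix $M$,
$\mathcal R$ and $\mathcal P$, and construct a calculus that has the
property in question iff $M$ does not halt.

Each calculus is specified by finitely many \emph{guards}, which are
finite sets of signed formulae. A \emph{guarded copy} of a rule is
obtained by adding a guard, with its variables renamed apart, to the
premises. A set is \emph{quiet} if it contains no instance of a guard.
Guarded copies never apply to a quiet set. A set that is closed under all
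guarded copies of a rule and is not quiet is closed under the rule
itself. For a variable $z$ not occurring in $\psi$, we write $\psi^z$ for
the result of replacing $\zero$ by $z$, and similarly for sets.

\begin{proofof}{Theorem~\ref{thm:classical}}
Take the standard calculus, with $\T\zero/\bot$ in part~1. Replace the
rule $\T(p\vee q)/\T p\mid\T q$ by its guarded copies and the rule
\[
\frac{\T(p\vee q)}{\T p\mid\T q\mid\F p,\ \F q}.
\]
The result is analytic and sound. A Hintikka set that is not quiet is
closed under the standard rules, and so is satisfiable. In both parts the
guards include
\[
\{\T(p\vee q),\T p\},\qquad\{\T(p\vee q),\T q\},\qquad\{\T\neg p\}.
\]
In a quiet Hintikka set, both disjuncts of any signed disjunction
therefore have the sign~$\F$. A \emph{signing} of a set of formulae
attaches $\T$ or $\F$ to each member.

(1) The further guards are $\{\F\neg p\}$, the sets $\{\T\psi\}$ for
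$\psi\in\mathcal R$, and all signings of members of $\mathcal P$. In a
quiet Hintikka set, all subformulae of a signed formula are signed and
none is a negation. A closed formula with the sign $\T$ in such a set is
thus good. If $M$ does not halt, every $\T$-signed formula in the set
contains a variable, and is satisfied by making all variables true. So
the calculus is complete.

If $M$ halts, let $t$ be good. Then $\T t$, together with $\F\psi$ for
all proper subformulae $\psi$ of $t$, forms a quiet Hintikka set. But
$\T t$ is unsatisfiable.

(2) The further guards are
\begin{itemize}
\item $\{\T(\neg p\vee q)\}$ and $\{\F(\neg p\vee(q\vee r))\}$;
\item all signings of $\{p\vee\neg q\}$, $\{(\neg p\vee q)\vee r\}$ and
$\{r\vee(\neg p\vee q)\}$;
\item $\{\F(\neg\psi^z\vee z)\}$ for $\psi\in\mathcal R$;
\item $\{\F(\neg w\vee z)\}\cup P'$ for every signing $P'$ of $P^z$ with
$P\in\mathcal P$, where $w$ is new.
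\end{itemize}
Let $H$ be a quiet Hintikka set. By induction, a signed disjunction whose
left disjunct is not a negation contains no negation, and all its
subformulae are signed. In particular, every $\T$-signed formula has
these two properties.

Suppose $\F\phi\in H$ for a tautology~$\phi$. Neither a negation-free
formula nor its negation is a tautology. Hence $\phi=\neg t\vee\chi$,
where $\T t\in H$ and $t$ is negation-free. By the guards, $\chi$ is a
variable. As $\phi$ is a tautology, $\chi$ is the only variable of~$t$.
By the last two groups of guards, replacing $\chi$ in $t$ with $\zero$
gives a good formula, so $M$ halts. Thus, if $M$ does not halt, no
Hintikka set contains $\F\phi$ for a tautology $\phi$, and all
tautologies are provable.

If $M$ halts, let $t$ be good. Take $\F(\neg t^z\vee z)$, $\F\neg t^z$,
$\T t^z$, and $\F\psi$ for all proper subformulae $\psi$ of $t^z$. These
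include $\F z$, since $t\neq\zero$. Only the first formula matches
$\F(\neg w\vee z)$, and the first two match no formula of the form
$(\phi\vee\psi)\vee\chi$. As $t$ is good, the set is quiet. It is
therefore a Hintikka set, and the tautology $\neg t^z\vee z$ is not
provable.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:modal}}
Let $T$ consist of $T_{\KmNot}$, the rule $\T_x[r]p/\T_xp\mid\F_xp$, and
the guarded copies of $(\mathsf{box})$ for the following guards.
\begin{enumerate}
\item $\{\T_x[\alpha]p\}$, where $\alpha$ is $a_i$, $\neg a_i$,
$\neg\neg a_j$ with $j\neq1$, or $\neg\neg\neg r$.
\item $\{\F_x[\alpha]p\}$, where $\alpha$ is $a_j$ with $j\neq1$ or
$\neg r$; and $\{\F_x[r]\phi\}$, where $\phi$ is $\neg p$, $p\vee q$ or
$[r']p$.
\item $\{\T_x[r]p,\T_xp\}$, \ $\{\T_x[r][r']p\}$, \ $\{\F_x\neg p\}$, \
$\{\F_x([r]p\vee q)\}$ and $\{\F_x(p\vee[r]q)\}$.
\item $\{\T_x[r]\psi^z,\F_x[r']z\}$ for $\psi\in\mathcal R$, and
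$\{\F_x[r]z\}\cup\{\F_x\pi\mid\pi\in P^z\}$ for $P\in\mathcal P$.
\end{enumerate}
The added rules are analytic, and in every model their premises imply one
of their denominators. So $T$ is sound and complete. Let
$T'=\Rf((\mathsf{box}),T)$.

Suppose $M$ does not halt, and let $B$ be an open, fully expanded
$T'$-branch for an input~$N$. If $B$ is not quiet, it is closed under all
rules of $T_{\KmNot}$. The $T_{\KmNot}$-tableau for $N$ then has an open
branch inside $B$, and $N$ is satisfiable.

Let $B$ be quiet. By 1 and~2, the box formulae signed at $o$ have the
forms $\T_o[\neg\neg a_1]t$ and $\F_o[a_1]z$, where $z$ is a variable. By
the added rule and~3, each such $t$ is built from variables by $\vee$,
and $\F_o\psi\in B$ for all its subformulae~$\psi$. For any such $t$ and
$z$, the formula $t$ contains a variable other than~$z$. Otherwise, by~4,
replacing $z$ in $t$ with $\zero$ would give a good formula.

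Build a model with a world $o$, at which $p$ is true iff $\T_op\in B$.
For each $\F_o[a_1]z\in B$ add a new $a_1$-successor of $o$ at which $z$
is the only false variable, and add no other edges. The box formulae
signed at $o$ then have the required values. By induction on the Boolean
connectives, so do all formulae signed at~$o$. Thus $N$ is satisfiable,
and $T'$ is complete.

Suppose $M$ halts, and let $t$ be good. The input
$N=\{\T_o[\neg\neg a_1]t^z,\ \T_o\neg[a_1]z\}$ is unsatisfiable, because
$t^z$ is equivalent to~$z$. With $y=f(a_1,z,o)$, consider
\[
N\cup\{\F_o[a_1]z,\ R(a_1,o,y),\ \F_yz\}
\cup\{\F_o\psi\mid\psi\text{ is a subformula of }t^z\}.
\]
This set contains no instance of the guards in 1--3, and none of those
in~4 because $t$ is good. The refined box rule does not apply, since the
set contains no formula $R(\neg\neg a_1,o,y')$. The set is closed under
the remaining rules of $T'$, and no closure rule applies. Hence $N$ has
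no closed tableau, and $T'$ is incomplete.
\end{proofof}

\end{document}
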